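# Large Dimensional Kernel Ridge Regression: Learning with the Wrong Product Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work has shown that kernel ridge regression (KRR) has the same convergence rates for all large dimensional product kernels. However, these rates measure the smoothness $s$ of the target with the same kernel that is used for regression. In this paper, we ask what happens when the two kernels differ, and give a necessary and sufficient condition for the rates to survive. As a result, we find: *i)* a fixed error in a Gaussian bandwidth, however small, makes KRR *saturate at $s=1/2$*, on every target of non-vanishing size; *ii)* for two smooth stationary product kernels, saturation occurs at $s=1-1/m$, where $m$ is the first moment at which their spectral measures differ; *iii)* the source balls of two product kernels obey a *dichotomy of Kakutani type*. In particular, the Gaussian kernel learns every polynomial of bounded degree, including the constant, at the rate $n^{-1/3}$ up to a fixed power of the dimension.

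## 1 Introduction

Kernel ridge regression is by now well understood when the sample size and the dimension satisfy $n\asymp d^\gamma$. On the sphere, Ghorbani et al. (2021) found a polynomial approximation barrier, and Zhang et al. (2025) obtained exact rates under a source condition of order $s$. These rates show periodic plateaus, and they saturate when $s>1$.

Zhou, Li, Cheng and Lin (2026) carried this picture over to *product kernels*, whose examples include Gaussian kernels with coordinatewise bandwidths, Mehler kernels and Laguerre kernels. Their analysis uses only eigenvalues. All these kernels have the same staircase of eigenvalues, so they all receive the same rates.

It is tempting to conclude that the choice within the family does not matter. On the sphere this is right, because inner product kernels share their eigenspaces. Product kernels do not, and each defines its own source condition. This leads to the question: *if the target is smooth for one product kernel, how fast is it learned with another?* We show that the rate is usually much slower, even when the eigenfunctions of the two kernels converge to each other.

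### 1.1 Contributions and Related Works

**Transfer of the source condition.** The rates of Zhang et al. (2025), Zhou et al. (2026) and Lu et al. (2026), and the deterministic equivalents of Misiakiewicz and Saeed (2024), take as given the coefficients of the target in the eigenbasis of the regression kernel. We determine the size of these coefficients when smoothness is known for a different kernel. Theorem 3.2 characterizes the pairs of kernels that preserve the rates. To our knowledge, this question has not been studied in the large dimensional setting.

**Saturation on every target.** Theorems 3.3 and 3.4 give the rate and the exact plateau heights for individual targets, at the best regularization parameter. They also mark a limit of replacing eigenfunctions by Hermite polynomials, as in Karkada et al. (2025). For the Gaussian kernel, the replacement is accurate at each fixed level, yet it changes the exponent of the risk.

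**Separation of source balls.** In fixed dimension, Gaussian reproducing kernel Hilbert spaces (RKHSs) grow as the bandwidth decreases (Steinwart et al., 2006) and contain no nonzero polynomial (Minh, 2010). Sanz-Alonso (2026) studies mismatched lengthscales in Matérn regression. Closest to our kernels, Gnewuch et al. (2022) construct an $L^2$-isometry from Mehler spaces onto Gaussian spaces. Theorem 3.5 shows that the unit balls of such isometric spaces can have an exponentially small intersection. It is an analogue of Kakutani's (1948) theorem on product measures.

**Notations.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. All objects may depend on $d$, and limits are taken as $d\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed indices and parameters, but not on $d$ or on the coordinate $i$. "With high probability" means with probability tending to one.

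## 2 Preliminaries

We observe $n\asymp d^\gamma$ independent samples of $y=f(x)+\epsilon$, where $\gamma>0$ and $x\sim\mu=\prod_{i\le d}\mu_i$. The noise is independent of $x$, with mean zero and fixed variance $\sigma^2\in(0,\infty)$.

For a kernel $k(x,y)=\prod_i\hat k_i(x_i,y_i)$, let $T_i$ be the integral operator of $\hat k_i$ on $L^2(\mu_i)$, and let $T=\bigotimes_iT_i$. Write $\lambda_{i,0}\ge\lambda_{i,1}\ge\cdots$ and $e_{i,j}$ for the eigenvalues and orthonormal eigenfunctions of $T_i$.

**Assumption 2.1 (product kernel).** We have $\prod_i\lambda_{i,0}\asymp1$, $\operatorname{tr}T\lesssim1$, and $\lambda_{i,j}/\lambda_{i,0}\asymp d^{-j}$ for each fixed $j$.

This covers the family of Zhou et al. (2026). The eigenfunctions of $T$ are $E_\alpha=\prod_ie_{i,\alpha_i}$, and we call $|\alpha|$ the *level* of $E_\alpha$. For fixed $a$, level $a$ contains $\asymp d^a$ eigenfunctions, with eigenvalues $\asymp d^{-a}$. All eigenvalues at levels $\ge a$ are $\lesssim d^{-a}$.

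Let $P_a$ be the projection onto level $a$, and let $P_{\ge a}=I-\sum_{b<a}P_b$. The interpolation norm $\|f\|_{[\mathcal H]^s}=\inf\{\|v\|:f=T^{s/2}v\}$ then satisfies
$$\|P_{\ge a}f\|^2\lesssim d^{-as}\|f\|^2_{[\mathcal H]^s}.\tag{1}$$

We use two kernels. The *reference kernel* $k$ measures smoothness, and only its operator $T$ matters. The *regression kernel* $k'$ defines the estimator, and its objects carry primes. Signs are chosen so that $\langle e_{i,j},e'_{i,j}\rangle\ge0$.

**Assumption 2.2.** Both kernels satisfy Assumption 2.1. The kernel $k'$ is continuous, and $\sup_xk'(x,x)\le\kappa^2$ for a constant $\kappa$.

This assumption is in force throughout. Let $\hat f_\lambda$ minimize $\frac1n\sum_{j}(y_j-h(x_j))^2+\lambda\|h\|_{\mathcal H'}^2$ over $h\in\mathcal H'$. We study
$$\mathcal E(f)=\inf_{\lambda>0}\mathbb E\big[\|\hat f_\lambda-f\|^2\,\big|\,\boldsymbol X\big].$$
A lower bound on $\mathcal E(f)$ covers every design-dependent choice of $\lambda$, as well as the interpolation limit.

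For $0<s\le2$, write $\gamma=p(1+s)+g$ with an integer $p\ge0$ and $g\in(0,1+s]$, and set
$$\rho_s=d^{-ps-\min\{g,\ s,\ (1+g)/2\}}.$$
Apart from a logarithm when $p=0$, this is the rate in Theorems 4.8 and 4.10 of Zhou et al. (2026), which treat $k'=k$. Each term in the minimum is at least $gs/(1+s)$, so $\rho_s\lesssim n^{-s/(1+s)}$.

## 3 Main Results

We compare the two kernels through one-dimensional quantities.

**Definition 3.1.** For $j>l\ge0$, let $\theta_i(j,l)$ be the distance from $e_{i,l}$ to $\operatorname{span}\{e'_{i,0},\dots,e'_{i,j-1}\}$. Put
$$\mathcal A(j,0)=\sum_i\theta_i(j,0)^2,\qquad \mathcal A(j,l)=\max_i\theta_i(j,l)^2\quad(l\ge1).$$
For $t>0$, the pair $(k,k')$ is called

- *$t$-compatible* if $\mathcal A(j,l)=O(d^{-(j-l)t})$ for all fixed $j>l$;
- *$(t,m)$-critical* if $\mathcal A(j,l)=o(d^{-(j-l)t})$ for all fixed $(j,l)\ne(m,0)$, while $\delta:=\mathcal A(m,0)\asymp d^{-mt}$ and $\max_i\theta_i(m,0)^2=o(\delta)$.

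A critical pair is $t$-compatible, and is not compatible at any higher order. Section 4 shows that natural pairs of distinct kernels are critical.

**Theorem 3.2 (transfer of rates).** For $0<s<2$, the following are equivalent.

1. The pair $(k,k')$ is $s$-compatible.
2. For every $\gamma>0$ and every sequence of targets with $\|f\|_{[\mathcal H]^s}\le1$, we have $\mathcal E(f)=O_{\mathbb P}(\rho_s)$.

When compatibility fails, Theorem 3.2 only provides one bad target. For a critical pair, no smooth target escapes, even if its norm grows polynomially in $d$.

**Theorem 3.3 (saturation on every target).** Let $(k,k')$ be $(t,m)$-critical with $t\le2$, and let $s>t$ and $K\ge0$. There is a constant $C=C(K,s,t,m)$, independent of $\gamma$, such that the following holds. If $\|f\|\asymp1$ and $\|f\|^2_{[\mathcal H]^s}\lesssim d^K$, then with high probability
$$d^{-C}\,n^{-\frac t{1+t}}\le\mathcal E(f)\le d^{C}\,n^{-\frac t{1+t}}.$$

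Since $d^C\asymp n^{C/\gamma}$, the exponent in $n$ tends to $t/(1+t)$ as $\gamma$ grows, whatever the value of $s$. For targets of bounded norm we also obtain exact constants.

**Theorem 3.4 (exact plateaus).** Let $(k,k')$ be $(t,m)$-critical with $1/m\le t<1$. Suppose that $s>t$, $\|f\|\asymp1$ and $\|f\|_{[\mathcal H]^s}\lesssim1$. If $q\ge1$ is an integer and $mq(1+t)-1<\gamma<mq(1+t)$, then
$$\mathcal E(f)=(1+o_{\mathbb P}(1))\,\|f\|^2\,\frac{\delta^q}{q!}.\tag{2}$$

**Elaboration of (2).** Each coordinate moves a tiny fraction of the mass of $e_{i,0}$ to $e'_{i,m}$. These fractions add up to $\delta$, and the number of coordinates that move is asymptotically Poisson. Hence a mass $\|f\|^2\delta^q/q!$ lands at level $mq$ of the regression kernel, where fitting it costs a variance of order $d^{mq}/n$. The target enters only through its $L^2$ norm.

Our last general result concerns the source balls themselves. Let $S_i=(T_i/\lambda_{i,0})^s$, define $S_i'$ likewise, and put
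$$D_i(s)=\sup_v\frac{\langle v,e_{i,0}-e'_{i,0}\rangle^2}{\langle v,(S_i+S_i')v\rangle}\in[0,2],\qquad
\mathfrak r_s=\sup\big\{\|f\|^2:\|f\|_{[\mathcal H]^s}\le1,\ \|f\|_{[\mathcal H']^s}\le1\big\},$$
with the convention $0/0=0$.

**Theorem 3.5 (dichotomy).** For every $s>0$ and all large $d$,
$$\mathfrak r_s\lesssim\exp\Big(-2^{-11}\sum_iD_i(s)\Big).$$
If $\max_iD_i(s)\le1$, then also $\mathfrak r_s\gtrsim\exp\big(-16\sum_iD_i(s)\big)$.

In the latter case, the two balls share a function of non-vanishing size if and only if $\sum_iD_i(s)$ stays bounded.

## 4 Applications to Gaussian and Stationary Product Kernels

First let $\mu=N(0,I_d)$ and
$$k'(x,y)=\exp\Big(-\frac1{2d}\sum_iw_i'(x_i-y_i)^2\Big),\qquad w_i'\asymp1.$$
Each factor of $k$ is either Gaussian with parameter $w_i\asymp1$, or a Mehler factor, in which case we set $w_i=0$. Let $\Delta^2=\frac1d\sum_i(w_i-w_i')^2$.

**Theorem 4.1 (wrong bandwidth).**

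1. For $0<s<2$, statement 2 of Theorem 3.2 holds if and only if $\Delta=O(d^{1/2-s})$.
2. If $\Delta\asymp1$, the pair is $(\frac12,2)$-critical with $\delta\sim\Delta^2/(2d)$. Suppose also that $s\ge1$, $\|f\|\asymp1$ and $\|f\|_{[\mathcal H]^s}\lesssim1$. Writing $\gamma=3q+g$ with an integer $q\ge0$ and $g\in(0,3]$, we have
$$\mathcal E(f)=\Theta_{\mathbb P}\big(d^{-q-\min\{g,1\}}\big).$$
3. For $0<s<1$, there are constants $c,C>0$ such that $e^{-C\Delta^2d^{2s-1}}\lesssim\mathfrak r_s\lesssim e^{-c\Delta^2d^{2s-1}}$.

Next let all $\mu_i$ equal a fixed law $\nu$. A *stationary product kernel* has factors
$$\hat k(x,y)=\int e^{\mathrm i\omega(x-y)/\sqrt d}\,\pi(d\omega)$$
for a fixed symmetric probability measure $\pi$. We assume that $\nu$ and $\pi$ have infinite support and finite moments of all orders. Let $\pi_j$ be the $j$-th moment of $\pi$. Let $p_j$ be the orthonormal polynomials of $\nu$, and put $h_j=\langle x^j,p_j\rangle^2$.

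We also allow a reference kernel that satisfies Assumption 2.1 with $e_{i,j}=p_j$, such as a Mehler or Laguerre kernel. For it we set $\pi_j=0$ for $j\ge1$.

**Theorem 4.2 (wrong shape).** Let $k'$ be stationary, and let $k$ be of either kind above. Suppose that their moments differ, and let $m$ be the first index with $\pi_m\ne\pi'_m$. Then Assumption 2.2 holds, and the pair is $(1-\frac1m,m)$-critical with
$$\delta\sim\frac{(\pi_m-\pi'_m)^2h_m}{(m!)^2}\,d^{1-m}.$$
Consequently, the following hold.

1. For $0<s<2$, statement 2 of Theorem 3.2 holds if and only if $s\le1-1/m$.
2. For $s>1-1/m$, Theorem 3.3 holds with the rate $n^{-(m-1)/(2m-1)}$, and Theorem 3.4 holds for $(2m-1)q-1<\gamma<(2m-1)q$.
3. For $0<s\le1$, we have $\mathfrak r_s\lesssim\exp(-c\,d^{1-m(1-s)})$ for some $c>0$.

**Corollary 4.3 (polynomial targets).** Let $k'$ be stationary, and let $f$ be any polynomial of degree at most $D$ with $\|f\|=1$. With high probability,
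$$d^{-C}n^{-1/3}\le\mathcal E(f)\le d^Cn^{-1/3},$$
where $C$ depends only on $D$.

The table lists the exponent $u$ of the rate $d^{-u}$ for Gaussian kernels.

| | $\gamma=1.5$ | $\gamma=3$ | $\gamma=6$ | $\gamma=12$ | $\lim u/\gamma$ |
|---|---|---|---|---|---|
| right bandwidth, $s=1$ | 1 | 2 | 3 | 6 | 1/2 |
| right bandwidth, $s\ge2$ | 1.25 | 2 | 4 | 8 | 2/3 |
| wrong bandwidth, any $s\ge1$ | 1 | 1 | 2 | 4 | 1/3 |

**Early saturation.** To keep the rate on the RKHS ball itself, the bandwidth must be correct to order $d^{-1/2}$. Choosing a narrower kernel is no safeguard, although its RKHS is larger for each fixed $d$.

**Moment matching.** The Gaussian profile $e^{-u^2/2}$ and the Cauchy profile $(1+u^2/2)^{-1}$ have equal second spectral moments, and fourth moments $3$ and $6$. Using one for the other therefore saturates at $s=3/4$, with limiting rate $n^{-3/7}$.

**Periodic plateaus.** With the right kernel, the learning curve has period $1+\min\{s,2\}$ in $\gamma$. The plateaus in Theorem 4.2 recur with period $2m-1$, which depends on the two kernels and not on the target.

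## 5 Conclusion

In this paper, we characterized when a source condition passes from one large dimensional product kernel to another. For smooth stationary kernels it passes exactly up to $s=1-1/m$. Beyond that point, more smoothness no longer improves the limiting exponent of KRR.

Two questions remain open. Outside the setting of Theorem 4.1(2), the risk between the plateaus is determined only up to the factor $d^C$. We also do not study kernels selected from the data. Theorem 4.1(1) gives the accuracy that such a selection should aim for.

## References

- Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.
- Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
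- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Gnewuch, M., Hefter, M., Hinrichs, A. and Ritter, K. (2022). Countable tensor products of Hermite spaces and spaces of Gaussian kernels. arXiv:2110.05778.
- Hefter, M. and Ritter, K. (2015). On embeddings of weighted tensor product Hilbert spaces. *J. Complexity* 31.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* 49.
- Karkada, D. et al. (2025). Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.
- Lu, W., Lin, Q., Xia, Y. and Huang, D. (2026). Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.
- Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.* 32.
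- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Pusz, W. and Woronowicz, S. L. (1975). Functional calculus for sesquilinear forms and the purification map. *Rep. Math. Phys.* 8.
- Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning.* MIT Press.
- Sanz-Alonso, D. (2026). Non-asymptotic analysis of Matérn regression: the roles of target and kernel lengthscales. arXiv:2608.22553.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
- Zhang, H., Li, Y., Lu, W. and Lin, Q. (2025). Optimal rates of kernel ridge regression under source condition in large dimensions. *JMLR* 26.
- Zhou, Y., Li, Y., Cheng, Y. and Lin, Q. (2026). Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524.

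## A Examples of Pairs of Product Kernels

Write $Q'_{i,j}$ for the projection onto $\operatorname{span}\{e'_{i,0},\dots,e'_{i,j-1}\}$, and define $Q_{i,j}$ likewise. Thus $\theta_i(j,l)=\|(I-Q'_{i,j})e_{i,l}\|$.

### A.1 Gaussian and Mehler Kernels

Let $\psi_j$ be the Hermite functions and $\varphi$ the standard normal density. By Rasmussen and Williams (2006, Section 4.3), the Gaussian factor with parameter $w$ has eigenvalues $(1-r)r^j$ with $r\asymp1/d$, and
$$e_j(x)\varphi(x)^{1/2}=c^{1/2}\psi_j(cx),\qquad c=(1+4w/d)^{1/4}/\sqrt2 .$$
A Mehler factor has eigenvalues $r^j$ with $r\asymp1/d$, and the same eigenfunctions with $w=0$. So Assumption 2.2 holds. The two bases differ by a dilation, as in Gnewuch et al. (2022):
$$\langle e'_{i,j},e_{i,l}\rangle=\langle\psi_j,e^{\eta_i\mathcal G}\psi_l\rangle,\qquad
\eta_i=\tfrac14\log\frac{1+4w_i/d}{1+4w_i'/d}=(1+O(1/d))\frac{w_i-w_i'}d .$$
Here $\mathcal G=u\partial_u+\frac12=\frac12(\mathsf a^2-\mathsf a^{*2})$, where $\mathsf a=(u+\partial_u)/\sqrt2$ satisfies $\mathsf a\psi_j=\sqrt j\,\psi_{j-1}$.

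The operator $\mathcal G$ changes the index by two, and $\mathcal G\psi_0=-\psi_2/\sqrt2$. Since $e^{\eta\mathcal G}$ is unitary, the Taylor remainder of order $N$ of $e^{\eta\mathcal G}\psi_l$ has norm at most $|\eta|^N\|\mathcal G^N\psi_l\|/N!$. Therefore
$$\theta_i(j,l)\lesssim|\eta_i|^{\lceil(j-l)/2\rceil},\qquad \theta_i(2,0)^2\sim\langle e'_{i,2},e_{i,0}\rangle^2\sim\eta_i^2/2.\tag{3}$$

The function $e^{\eta\mathcal G}\psi_0$ is annihilated by $\mathsf a\cosh\eta+\mathsf a^*\sinh\eta$. Its coefficients thus satisfy $c_1=0$ and $\sqrt{j+1}\,c_{j+1}=-\sqrt j\,c_{j-1}\tanh\eta$. This gives
$$\langle e'_{i,2q+1},e_{i,0}\rangle=0,\qquad|\langle e'_{i,2q},e_{i,0}\rangle|\le|\eta_i|^q\quad\text{for all }q\ge0.\tag{4}$$

### A.2 Stationary Kernels

We drop the index $i$ and write $\varepsilon=d^{-1/2}$.

**Proposition A.1.** In the setting of Theorem 4.2, Assumption 2.2 holds, and
$$\theta(j,l)\lesssim\varepsilon^{j-l},\qquad\theta(1,0)\lesssim\varepsilon^m,\qquad\langle e'_m,e_0\rangle^2\sim\frac{(\pi_m-\pi'_m)^2h_m}{(m!)^2}\varepsilon^{2m}.$$

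*Proof.* **Step 1. The spectrum.** This step is a version of the known flat limit of kernels (Barthelmé and Usevich, 2021). For a stationary factor, $T=\Phi\Phi^*$, where $\Phi v(x)=\int e^{\mathrm i\varepsilon\omega x}v(\omega)\pi(d\omega)$ maps $L^2(\pi)$ to $L^2(\nu)$.

Let $\Pi_j$ be the projection onto polynomials of degree $<j$. Taylor's formula gives $\|(I-\Pi_j)\Phi\|_{\rm HS}\lesssim\varepsilon^j$, so $\sum_{l\ge j}\lambda_l\lesssim\varepsilon^{2j}$. The trace equals one, so $\lambda_0=1-O(1/d)$.

Next, $\varepsilon^{-a}\Phi^*p_a$ converges in $L^2(\pi)$ to a nonzero multiple of $\omega^a$. These limits are linearly independent. Hence
$$\Big\|\Phi^*\sum_{a\le j}c_ap_a\Big\|^2\gtrsim\varepsilon^{2j}\sum_{a\le j}|c_a|^2,$$
and the min–max principle gives $\lambda_j\gtrsim\varepsilon^{2j}$. Since $k'(x,x)=1$, Assumption 2.2 follows.

We can write $e_l=\Phi v_l$ with $\|v_l\|=\lambda_l^{-1/2}\lesssim\varepsilon^{-l}$. Thus $\|(I-\Pi_{l+1})e_l\|\lesssim\varepsilon$. By orthonormality and induction, $e_l\to p_l$ up to sign.

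**Step 2. The distances.** Fix $a<j$. Choose a polynomial $v$ such that $\int v(\omega)(\mathrm i\omega)^b\,\pi'(d\omega)=b!\,\mathbf 1\{b=a\}$ for all $b<j$. Then $\Phi'v=\varepsilon^ax^a+O(\varepsilon^j)$ in $L^2(\nu)$. Since $\|(I-Q'_j)\Phi'\|=(\lambda_j')^{1/2}\lesssim\varepsilon^j$, we get
$$\|(I-Q_j')x^a\|\lesssim\varepsilon^{j-a}.$$
This proves the first claim when $e_l=p_l$. For stationary $k$, the Taylor expansion of $\Phi$ now gives $\|(I-Q'_j)\Phi\|\lesssim\varepsilon^j$, and the claim follows from $e_l=\Phi v_l$.

**Step 3. The first eigenfunction.** If $e_0=p_0$, replace $\hat k$ in this step by the constant kernel $1$, which has the same first eigenfunction. In both cases,
$$\hat k(x,y)-\hat k'(x,y)=\frac{(\mathrm i\varepsilon)^m(\pi_m-\pi'_m)}{m!}(x-y)^m+O(\varepsilon^{m+1}|x-y|^{m+1}).$$
We have $(\lambda_0-T')e_0=(T-T')e_0$. On the orthogonal complement of $e'_0$, the operator $\lambda_0-T'$ equals $I+O(1/d)$. Hence $\theta(1,0)\lesssim\varepsilon^m$. Taking the inner product with $e'_m$ gives
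$$\varepsilon^{-m}|\langle e'_m,e_0\rangle|\to\frac{|\pi_m-\pi'_m|}{m!}\Big|\Big\langle p_m,\int(\cdot-y)^m\nu(dy)\Big\rangle\Big|=\frac{|\pi_m-\pi'_m|\sqrt{h_m}}{m!}.\qquad\square$$

## B Proofs

### B.1 Reduction to Population Quantities

Define
$$\mathcal N_2(\lambda)=\operatorname{tr}[T'^2(T'+\lambda)^{-2}],\qquad\mathcal V(\lambda)=\frac{\sigma^2\mathcal N_2(\lambda)}n,\qquad\mathcal R_2(\lambda)=\|\lambda(T'+\lambda)^{-1}f\|^2.$$
The next lemma is a form of the bias–variance approximation in Zhou et al. (2026). We prove it because we need it without a source condition for $k'$, and uniformly in the regularization parameter.

**Lemma B.1.** Let $f\in L^2$, and let $\lambda\le1$ be deterministic with $n\lambda/\log n\to\infty$. Then
$$(1-o_{\mathbb P}(1))\min\{\mathcal V(\lambda),\mathcal R_2(\lambda)\}\le\mathcal E(f)\le(1+o_{\mathbb P}(1))\big(\mathcal V(\lambda)+\mathcal R_2(\lambda)\big).$$

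*Proof.* Let $\Sigma=\mathbb E\,k'_x\otimes k'_x$ on $\mathcal H'$, and let $\hat\Sigma$ be its empirical version. Put
$$\phi_x=(\Sigma+\lambda)^{-1/2}k'_x,\qquad Z=\mathbb E\,\phi_x\otimes\phi_x,\qquad H=\frac1n\sum_j\phi_{x_j}\otimes\phi_{x_j}-Z.$$
Then $\|\phi_x\|^2\le\kappa^2/\lambda$, $1\lesssim\|Z\|\le1$ and $\operatorname{tr}Z^2=\mathcal N_2(\lambda)\gtrsim1$. Lemma C.2, with $L=2\kappa^2/\lambda$ and $V=\kappa^2Z/\lambda$, gives $\|H\|=o_{\mathbb P}(1)$.

**Variance term.** At parameter $\tau$, the variance is $\frac{\sigma^2}n\operatorname{tr}[\Sigma\hat\Sigma(\hat\Sigma+\tau)^{-2}]$, which is non-increasing in $\tau$. With $G=(I+H)^{-1}$, its value at $\lambda$ is
$$\frac{\sigma^2}n\big(\operatorname{tr}[ZGZG]+\operatorname{tr}[ZGHG]\big).$$
The operator $Z^{1/2}GZ^{1/2}$ lies between $(1\pm\|H\|)^{-1}Z$. So the first trace is $(1+o_{\mathbb P}(1))\mathcal N_2(\lambda)$.

When $\|H\|\le\frac12$, the second trace is at most $|\operatorname{tr}ZH|+6\operatorname{tr}ZH^2$ in absolute value. Both $\mathbb E(\operatorname{tr}ZH)^2$ and $\mathbb E\operatorname{tr}ZH^2$ are at most
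$$\frac1n\mathbb E\,\|\phi_x\|^2\langle\phi_x,Z\phi_x\rangle\le\frac{\kappa^2}{n\lambda}\mathcal N_2(\lambda).$$
Hence the variance at $\lambda$ is $(1+o_{\mathbb P}(1))\mathcal V(\lambda)$.

**Bias term.** We may assume $f\ne0$. Let $f_\tau=T'(T'+\tau)^{-1}f$ and $r_\tau=f-f_\tau$. Put $\zeta(h)=\frac1n\sum_jh(x_j)k'_{x_j}-\mathbb E\,h(x)k'_x$, so that $\mathbb E\|\zeta(h)\|_{\mathcal H'}\le\kappa\|h\|/\sqrt n$. Since $\mathbb E\,r_\tau(x)k'_x=\tau f_\tau$,
$$\mathbb E[\hat f_\tau\mid\boldsymbol X]-f_\tau=(\hat\Sigma+\tau)^{-1}\zeta(r_\tau).$$
If $\|H\|\le\frac12$, then $\hat\Sigma+\tau\succeq\frac12(\Sigma+\tau)$ for all $\tau\ge\lambda$. The displayed function then has $L^2$ norm at most $2\tau^{-1/2}\|\zeta(r_\tau)\|_{\mathcal H'}$.

The norm $\|r_\tau\|$ is non-decreasing, $\|r_{2\tau}\|\le2\|r_\tau\|$, and $\|\partial_\tau r_\tau\|\le\|r_\tau\|/\tau$. Let $\tau_j=2^j\lambda$. Integrating $\zeta(\partial_\tau r_\tau)$ in $\tau$ gives
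$$\mathbb E\sup_{\tau_j\le\tau\le2\tau_j}\|\zeta(r_\tau)\|_{\mathcal H'}\le3\kappa\|r_{\tau_j}\|/\sqrt n.$$
Since $\sum_{j\ge0}(n\tau_j)^{-1/2}\to0$, the squared bias is $(1+o_{\mathbb P}(1))\mathcal R_2(\tau)$ uniformly in $\tau\ge\lambda$.

The upper bound follows by taking $\tau=\lambda$. For the lower bound, use the variance when $\tau\le\lambda$ and the bias when $\tau\ge\lambda$. $\square$

Let $\lambda=d^{-p-\beta}$ with an integer $p\ge0$ and $\beta\in[0,1]$. The staircase of eigenvalues and the bound $\operatorname{tr}T'\lesssim1$ give
$$\mathcal N_2(\lambda)\asymp d^p(1+d^{2\beta-1}),\tag{5}$$
$$\Big(\frac\lambda{\lambda+Cd^{-a}}\Big)^2\|P'_{\ge a}f\|^2\le\mathcal R_2(\lambda)\le C\sum_{b\le p}\lambda^2d^{2b}\|P'_bf\|^2+\|P'_{\ge p+1}f\|^2,\tag{6}$$
where $a$ is any fixed level.

**Lemma B.2.** Each of the following holds with high probability.

(a) If $a$ is an integer with $0\le a<\gamma$, then $\mathcal E(f)\gtrsim\min\{d^a/n,\|P'_{\ge a}f\|^2\}$.

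(b) If $0<s\le2$, $K\ge0$ and $\|P'_{\ge a}f\|^2\lesssim d^{K-as}$ for each fixed $a$, then $\mathcal E(f)\lesssim d^K\rho_s$.

*Proof.* For (a), take $\lambda=d^{-a}$ in Lemma B.1. For (b), write $\gamma=p(1+s)+g$ and take $2\beta=\min\{g,s,(1+g)/2\}$. Then $p+\beta<\gamma$, and (5) and (6) give
$$\mathcal V+\mathcal R_2\lesssim d^{K-ps}\big(d^{-g}+d^{2\beta-1-g}+d^{-2\beta}+d^{-s}\big)\lesssim d^K\rho_s.\qquad\square$$

### B.2 Proof of Theorem 3.2

Throughout B.2–B.4, put $z=d^{t/2}$. We conjugate by exponential weights, as in Combes and Thomas (1973). We also enlarge one weight by a constant factor, a device used for tensor product embeddings by Hefter and Ritter (2015). The terms *corner*, *border* and *bulk* are defined before Lemma C.1.

**Proposition B.3.** If $(k,k')$ is $t$-compatible, then for each fixed $a\ge1$,
$$\|P'_{\ge a}f\|\lesssim\sum_{b<a}z^{b-a}\|P_bf\|+\|P_{\ge a}f\|.$$

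*Proof.* Let $N_i=\sum_{j=1}^a(I-Q_{i,j})$, so that $N_ie_{i,l}=\min\{l,a\}e_{i,l}$. Define $N'_i$ likewise. For a constant $A>1$, consider $M_i=z^{N_i'}(Az)^{-N_i}$, with distinguished vectors $e_{i,0}$ in the domain and $e'_{i,0}$ in the range.

The corner of $M_i$ is $\langle e'_{i,0},e_{i,0}\rangle\in[0,1]$. Its two off-diagonal blocks have squared norms at most $\theta_i(1,0)^2$ and $\sum_{j=1}^az^{2j}\theta_i(j,0)^2$. By compatibility, the borders $\varrho_i$ satisfy $\sum_i\varrho_i^2\lesssim1$.

For $1\le l<a$, compatibility also gives
$$\|z^{N_i'}e_{i,l}\|^2\le z^{2l}+\sum_{j=l+1}^az^{2j}\theta_i(j,l)^2\lesssim z^{2l}.$$
Hence $\|M_ie_{i,l}\|\le CA^{-l}$, with $C$ independent of $A$. On the range of $I-Q_{i,a}$, the norm of $M_i$ is at most $A^{-a}$. So the bulk is at most $\frac12$ once $A$ is large.

Lemma C.1 now yields $\|\bigotimes_iM_i\|\le\prod_i(1+4\varrho_i^2)\lesssim1$. The operator $\sum_iN'_i$ commutes with $P'_{\ge a}$ and is at least $a$ on its range. The operator $\sum_iN_i$ equals $b$ on the range of $P_b$ when $b<a$. Thus $\|P'_{\ge a}P_b\|\lesssim z^{-a}(Az)^b$, which proves the claim. $\square$

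**Statement 1 implies statement 2.** Proposition B.3 with $t=s$, together with (1), gives $\|P'_{\ge a}f\|^2\lesssim d^{-as}$. Now apply Lemma B.2(b).

**Statement 2 implies statement 1.** Fix $j\ge1$, and take $\gamma=j(1+s)-\xi$ with $0<\xi<\min\{s,2-s\}$. Then $j<\gamma$, $\rho_s=d^{-js}$ and $d^j/n\gg d^{-js}$. By Lemma B.2(a), every sequence in the unit ball of $[\mathcal H]^s$ satisfies $\|P'_{\ge j}f\|^2\lesssim d^{-js}$.

Note that $P'_{\ge j}\succeq I-\bigotimes_iQ'_{i,j}$. Taking $f$ to be a constant multiple of $E_0$ gives
$$1-e^{-\mathcal A(j,0)}\le1-\prod_i\big(1-\theta_i(j,0)^2\big)\lesssim d^{-js}.$$
For $1\le l<j$, take $f$ to be a constant multiple of $d^{-ls/2}e_{i,l}\prod_{i'\ne i}e_{i',0}$, where $i$ maximizes $\theta_i(j,l)$. This gives $d^{-ls}\mathcal A(j,l)\lesssim d^{-js}$. $\square$

### B.3 The Change of Basis for a Critical Pair

Fix $J\ge m$ and work in $(\mathbb C^{J+1})^{\otimes d}$. Its basis is indexed by $\alpha\in\{0,\dots,J\}^d$ and graded by the level $|\alpha|$. For $a\le J$, define
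$$F_a=z^a\big(\langle f,E_\alpha\rangle\big)_{|\alpha|=a},\qquad F'_a=z^a\big(\langle f,E'_\alpha\rangle\big)_{|\alpha|=a}.$$
Let $Y$ be the matrix whose only nonzero entry is $Y_{m0}=1$, and let $Y_i$ denote $Y$ acting on factor $i$. Put
$$u_i=z^m\langle e'_{i,m},e_{i,0}\rangle,\qquad B=\sum_iu_iY_i.$$
The operator $B$ raises the level by $m$. Criticality gives
$$|u|^2=z^{2m}\big(\mathcal A(m,0)-\mathcal A(m+1,0)\big)\sim z^{2m}\delta\asymp1,\qquad\max_i|u_i|\to0.\tag{7}$$

**Proposition B.4.** For a $(t,m)$-critical pair and $a\le J$,
$$\Big\|F_a'-\sum_{0\le r\le a/m}\frac{B^r}{r!}F_{a-mr}\Big\|\le o(1)\max_{b\le J}\|F_b\|+z^J\|P_{\ge J+1}f\|.\tag{8}$$
Moreover, $\|Bv\|\asymp\|v\|$ uniformly over vectors $v$ of any fixed level.

*Proof.* Let $M_i$ now be the matrix with entries $z^{j-l}\langle e'_{i,j},e_{i,l}\rangle$ for $0\le j,l\le J$. Up to an error of norm at most $z^J\|P_{\ge J+1}f\|$, the vector $F_a'$ is the level $a$ part of $(\bigotimes_iM_i)\sum_{b\le J}F_b$. Since $Y^2=0$, we have $\bigotimes_i(I+u_iY)=e^B$. For (8), it therefore suffices to show that $\bigotimes_iM_i-e^B$ tends to zero in norm on levels $\le J$.

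**Step 1. One coordinate.** We first note that $\max_i\|e_{i,l}-e'_{i,l}\|\to0$ for each $l$. This follows by induction, because $\theta_i(l+1,l)\to0$ and $e_{i,l}$ is orthogonal to $e_{i,0},\dots,e_{i,l-1}$.

Put $R_i=M_i-I-u_iY$. Denote its corner by $c_i$ and its border by $\varrho_i$. We have:

- $|c_i|\le\theta_i(1,0)^2$, and the rest of row $0$ has squared norm at most $\theta_i(1,0)^2$;
- the rest of column $0$ has squared norm at most $\sum_{1\le j\le J,\ j\ne m}z^{2j}\theta_i(j,0)^2$;
- the entries with $j>l\ge1$ are at most $z^{j-l}\theta_i(j,l)$ in absolute value, and those with $1\le j\le l$ tend to zero uniformly in $i$.

By criticality, $\sum_i|c_i|$, $\sum_i\varrho_i^2$ and the largest bulk all tend to zero. Choose $\omega_d\to\infty$ so slowly that this remains true for the matrices $\omega_dR_i$.

**Step 2. All coordinates.** Let $\Lambda=\operatorname{diag}(1,\frac14,\dots,\frac14)$, and define the operator-valued polynomial
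$$\Psi(\zeta)=\bigotimes_i\big[(I+u_iY+\zeta R_i)\Lambda\big].$$
For complex $|\zeta|\le\omega_d$, each factor has bulk at most $\frac12$. Lemma C.1 gives
$$\|\Psi(\zeta)\|\le\prod_i\big(1+\omega_d|c_i|+4(|u_i|+\omega_d\varrho_i)^2\big)\lesssim1.$$
By the Schwarz lemma, $\|\Psi(1)-\Psi(0)\|\lesssim1/\omega_d$. The inverse of $\Lambda^{\otimes d}$ has norm at most $4^J$ on levels $\le J$, so (8) follows.

**Step 3. The operator $B$.** Operators on different factors commute, so
$$B^*B=BB^*+\sum_iu_i^2(Y_i^*Y_i-Y_iY_i^*).$$
The last sum is diagonal. At level $b$, at most $b$ coordinates of $\alpha$ are nonzero, so its entries lie in $[\,|u|^2-2b\max_iu_i^2,\ |u|^2\,]$. The lower bound follows from (7) and $BB^*\succeq0$. The upper bound follows by induction on $b$, since $B^*$ on level $b$ has the same norm as $B$ on level $b-m$, and vanishes when $b<m$. $\square$

### B.4 Proofs of Theorems 3.3 and 3.4

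*Proof of Theorem 3.3.* By (1) and Proposition B.3, $\|P'_{\ge a}f\|^2\lesssim d^{K-at}$. Lemma B.2(b) then gives $\mathcal E(f)\lesssim d^Kn^{-t/(1+t)}$.

For the lower bound we must rule out cancellation in the sum in (8). Fix an integer $L\ge1$ with $mL(s-t)>K$. By (1), $\|F_b\|\to0$ for each $b\ge mL$, and the last term of (8) tends to zero when $J\ge mL$. Also $\|P_{\ge mL}f\|\to0$, so
$$\Gamma:=\max_{b<mL}\|F_b\|\gtrsim1.$$
Let $j\in\{0,\dots,m-1\}$ be the residue modulo $m$ of a maximizing $b$. For fixed $q\ge L$ and large enough $J$, (8) reads
$$F'_{j+mq}=\frac{B^{q-L}}{q!}\sum_{l=0}^{L-1}(q)_l\,B^{L-l}F_{j+ml}+o(\Gamma),\qquad(q)_l=\frac{q!}{(q-l)!}.$$

Here $(q)_l$ is a monic polynomial of degree $l$ in $q$. For any $L$ consecutive values of $q$, the matrix $((q)_l)$ therefore has a nonzero Vandermonde determinant. It does not depend on $d$. By Proposition B.4, one of the vectors $B^{L-l}F_{j+ml}$ has norm $\gtrsim\Gamma$. So the sum has norm $\gtrsim\Gamma$ for at least one of these $L$ values of $q$. Since $B^{q-L}$ is bounded below, $\|F'_{j+mq}\|\gtrsim1$ for that $q$.

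Given $a$, start the $L$ values at $L+\lceil a/m\rceil$. Then $a\le j+mq\le a+m(2L+1)$, and so
$$\|P'_{\ge a}f\|^2\gtrsim d^{-at-m(2L+1)t}.$$
Apply Lemma B.2(a) with $a=\lfloor\gamma/(1+t)\rfloor$. For this choice, $d^a/n\gtrsim d^{-1}n^{-t/(1+t)}$ and $d^{-at}\gtrsim n^{-t/(1+t)}$. The theorem follows with $C=K+2+m(2L+1)t$. $\square$

*Proof of Theorem 3.4.* Now (1) gives $\|F_b\|\to0$ for $b\ge1$, and $\|F_0\|\sim\|f\|$. By (7) and (8),
$$\|F'_{mq}\|^2=\|F_0\|^2\sum_{i_1<\dots<i_q}u_{i_1}^2\cdots u_{i_q}^2+o(1)\sim\|f\|^2\frac{(z^{2m}\delta)^q}{q!}.$$
Put $a=mq$. Proposition B.3 gives $\|P'_{\ge b}f\|^2\lesssim d^{-bt}$ for every $b$. Using this with $b=a+1$, we obtain
$$\|P'_{\ge a}f\|^2\sim\|f\|^2\delta^q/q!\asymp d^{-at}.\tag{9}$$

Since $at\ge1$, we have $\gamma>a$. So Lemma B.1 applies to any $\lambda\in[d^{-a},1]$.

For the upper bound, take $\lambda=d^{-a+1/2}$. Then $\mathcal V\asymp d^{a-1-\gamma}=o(d^{-at})$. The sum in (6) is $O(d^{-1-(a-1)t})$, which is $o(d^{-at})$ because $t<1$.

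For the lower bound, take $\lambda=d^{-a+\xi}$ with a small $\xi>0$. Then $\mathcal V\gtrsim d^{a-2\xi-\gamma}\gg d^{-at}$, and $\mathcal R_2\ge(1-o(1))\|P'_{\ge a}f\|^2$. With (9), this proves (2). $\square$

### B.5 Proof of Theorem 3.5

We work in one coordinate and write $e,e',S,S',D$ for $e_{i,0},e'_{i,0},S_i,S'_i,D_i(s)$.

**Upper bound.** We construct $X\succeq I$ with $\|S^{1/2}XS'^{1/2}\|\le\exp(-2^{-11}D)$. This approach is suggested by the operator geometric mean of Pusz and Woronowicz (1975). If $D=0$, take $X=I$.

Otherwise, choose $v$ with $\langle v,(S+S')v\rangle=1$ and $\langle v,e-e'\rangle^2\ge D/2$. We have $|\langle v,e+e'\rangle|\le\sqrt2\le\|e+e'\|$. So the projection of $v$ onto $e+e'$ has norm at most one. Subtract this projection from $v$ and divide by two. The resulting vector $y$ satisfies
$$\|S^{1/2}y\|\le1,\qquad\|S'^{1/2}y\|\le1,\qquad\langle y,e\rangle=-\langle y,e'\rangle=:\chi,\qquad D/32\le\chi^2\le1/8.$$
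Testing the definition of $D$ with $e-e'$ gives $\|e-e'\|^2\le2D\le64\chi^2$.

Let $\eta=1/32$, $X=I+\eta\,y\otimes y$ and $M=S^{1/2}XS'^{1/2}$. Use $e'$ in the domain and $e$ in the range. The corner of $M$ is $\langle e,e'\rangle-\eta\chi^2$, which has modulus at most $1-\eta\chi^2$.

The operators $S^{1/2}$ and $S'^{1/2}$ have norm $O(d^{-s/2})$ on $e^\perp$ and $e'^\perp$, respectively. Hence, for large $d$, the border is at most
$$O(d^{-s/2})\|e-e'\|+\eta|\chi|\le2\eta|\chi|,$$
and the bulk is at most $O(d^{-s/2})+\eta\le\frac12$. Lemma C.1 gives
$$\|M\|\le1-\eta\chi^2+16\eta^2\chi^2=1-\chi^2/64\le\exp(-2^{-11}D).$$

Now let $f$ lie in both unit balls. Then $f=(\bigotimes_iS_i^{1/2})v_1=(\bigotimes_iS_i'^{1/2})v_2$ with $\|v_1\|,\|v_2\|\lesssim1$. Since $\bigotimes_iX_i\succeq I$,
$$\|f\|^2\le\Big\langle f,\bigotimes_iX_i\,f\Big\rangle=\Big\langle v_1,\bigotimes_iM_i\,v_2\Big\rangle\lesssim\exp\Big(-2^{-11}\sum_iD_i\Big).$$

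**Lower bound.** By the definition of $D$ and the Riesz representation theorem, $e-e'=S'^{1/2}v'-S^{1/2}v$ for some $v,v'$ with $\|v\|^2+\|v'\|^2\le D$. Put
$$h=S^{1/2}(e+v)=S'^{1/2}(e'+v').$$
One of $v,v'$ has squared norm at most $D/2\le\frac12$, so $\|h\|\ge1-2^{-1/2}>\frac14$. Moreover,
$$\|e+v\|^2\le\langle h,e\rangle^2+\|v\|^2\le(1+16D)\|h\|^2,$$
and the same bound holds for $e'+v'$. Thus $\bigotimes_i(h_i/\|h_i\|)$ has unit $L^2$ norm, and both of its squared source norms are $\lesssim\exp(16\sum_iD_i)$. Rescaling it gives the bound. $\square$

### B.6 Proofs for Section 4

Suppose that $s\le1$ and $\theta_i(m,l)^2\lesssim d^{-(m-l)}$ for all $l<m$. Then
$$\langle e'_{i,m},S_ie'_{i,m}\rangle\lesssim\sum_{l<m}d^{-ls}d^{-(m-l)}+d^{-ms}\lesssim d^{-ms}.$$
Testing with $v=e'_{i,m}$ therefore gives
$$D_i(s)\gtrsim d^{ms}\langle e'_{i,m},e_{i,0}\rangle^2.\tag{10}$$

*Proof of Theorem 4.1.* **Part 1.** By (3), $\mathcal A(2,0)\sim\Delta^2/(2d)$ and $\mathcal A(j,l)\lesssim(\Delta^2/d)^{\lceil(j-l)/2\rceil}$. So the pair is $s$-compatible exactly when $\Delta^2/d\lesssim d^{-2s}$. Now apply Theorem 3.2.

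**Part 2.** Since $|\eta_i|\lesssim1/d$, (3) gives $\mathcal A(j,0)\lesssim d^{1-2\lceil j/2\rceil}$, and $\mathcal A(j,l)\lesssim d^{-(j-l)}$ for $l\ge1$. Also $\max_i\theta_i(2,0)^2\lesssim d^{-2}$. This proves criticality.

Write $f=P_0f+P_{\ge1}f$. By (4), $P_0f$ has only even levels for $k'$, so Proposition B.3 gives $\|P'_{\ge a}P_0f\|^2\lesssim d^{-\lceil a/2\rceil}$. For $a\ge1$, the same proposition and (1) give
$$\|P'_{\ge a}P_{\ge1}f\|\lesssim\sum_{b=1}^ad^{-(a-b)/4-bs/2}\lesssim d^{-(a+1)/4}.$$
Together with (9), this shows that $\|P'_{\ge a}f\|^2\asymp d^{-\lceil a/2\rceil}$ for all $a\ge0$.

For the upper bound, use Lemma B.1 with $\lambda=d^{-2q-\beta}$ and $2\beta=\min\{g,1\}$. Then $\mathcal V\asymp d^{-q-g}$ and $\mathcal R_2\lesssim d^{-q-2\beta}+d^{-q-1}$.

For the lower bound, use Lemma B.2(a) with $a=2q+\lceil g\rceil-1<\gamma$. It gives $d^{-q-g}$ when $g\le1$, and $d^{-q-1}$ when $g>1$.

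**Part 3.** By (3) and (10), $D_i(s)\gtrsim\eta_i^2d^{2s}$. Since $s<1$, we have $\max_i\eta_i^2d^{2s}\to0$. So (4) gives
$$D_i(s)\le\|S_i'^{-1/2}(e_{i,0}-e'_{i,0})\|^2\le\theta_i(1,0)^4+\sum_{q\ge1}(C\eta_i^2d^{2s})^q\lesssim\eta_i^2d^{2s}.$$
Thus $\sum_iD_i(s)\asymp\Delta^2d^{2s-1}$, and both bounds of Theorem 3.5 apply. $\square$

*Proof of Theorem 4.2.* Odd moments vanish, so $m\ge2$. Let $t=1-1/m$. Proposition A.1 gives
$$\mathcal A(j,0)\lesssim d^{1-\max\{j,m\}},\qquad\mathcal A(j,l)\lesssim d^{-(j-l)}\quad(l\ge1).$$
These bounds are $o(d^{-(j-l)t})$ unless $(j,l)=(m,0)$. The value of $\delta$ follows from $\theta(m,0)^2=\langle e'_m,e_0\rangle^2+\theta(m+1,0)^2$, and each coordinate contributes $\delta/d$. So the pair is critical. Parts 1 and 2 follow from Theorems 3.2–3.4. Part 3 follows from (10) and Theorem 3.5. $\square$

*Proof of Corollary 4.3.* Take the reference operators $T_i=\sum_jd^{-j}p_j\otimes p_j$. Then $m=2$ and $\|f\|^2_{[\mathcal H]^1}\lesssim d^D$. Apply Theorem 3.3 with $t=\frac12$, $s=1$ and $K=D$. $\square$

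## C Auxiliary Results

Let $M$ be a bounded operator between Hilbert spaces, each with a distinguished unit vector. Splitting off these vectors writes $M$ as a $2\times2$ block operator. Its *corner* is the scalar block. Its *border* is the larger of the norms of the two off-diagonal blocks. Its *bulk* is the norm of the remaining block.

**Lemma C.1.** Suppose that the corner has modulus at most $c$, where $c\ge\frac34$. If the border is at most $\varrho$ and the bulk is at most $\frac12$, then $\|M\|\le c+4\varrho^2$.

*Proof.* The norm $\|M\|$ is at most the top eigenvalue $\xi$ of $\begin{pmatrix}c&\varrho\\\varrho&1/2\end{pmatrix}$. This eigenvalue satisfies $(\xi-c)(\xi-\frac12)=\varrho^2$ and $\xi-\frac12\ge\frac14$. $\square$

**Lemma C.2 (Fischer and Steinwart, 2020, Theorem 27, in centered form).** Let $A_1,\dots,A_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|A_j\|\le L$ and $\mathbb EA_j^2\preceq V$ for a trace class operator $V$. For $\eta\in(0,1)$, with probability at least $1-\eta$,
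$$\Big\|\frac1n\sum_jA_j\Big\|\lesssim\frac{L\ell}n+\sqrt{\frac{\|V\|\ell}n},\qquad\ell=\log\frac{4\operatorname{tr}V}{\eta\|V\|},$$
where the implied constant is absolute.
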